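\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LS}{\mbox{\bf\L}(\Sigma)}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{On Convex Logic Fragments: A Dichotomy for\\ Continuous O-Minimal Expansions of \L ukasiewicz Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we determine which expansions of \L ukasiewicz logic, by continuous connectives definable in an o-minimal structure, admit a syntactic description of their concave formulas with connectives of bounded arity. For the pure logic, Giannini, Diligenti, Gori and Maggini proved that $\wedge$ and $\oplus$, applied to literals, are enough. If all the added connectives are piecewise linear, the same two connectives are enough once they are applied to constants and weighted literals. If a single one is not, then no family of definable concave connectives of bounded arity generates the concave formulas by the usual composition rule. In fact, some concave formula in $n$ variables then has no exact description by finitely many definable convex constraints of dimension less than $n-1$, whatever the number of auxiliary variables. Dimension $n+1$ always suffices, and with the product t-norm it is necessary for every odd $n$.
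\end{abstract}

\section{Introduction}

\IEEEPARstart{P}{rior} knowledge can be given to a learner as a set of fuzzy formulas, each of which becomes a constraint on the predicates to be learned. Such a constraint is convex when the truth function of the formula is concave. It is therefore useful to have a grammar that produces only concave formulas and misses none of them. Giannini, Diligenti, Gori and Maggini \cite[Proposition~1]{GDGM} found one for \L ukasiewicz logic: a formula is concave if and only if it is equivalent to a formula built from literals and the constant $0$ by the weak conjunction $\wedge$ and the strong disjunction $\oplus$.

Applications often need more connectives. A rule may average two pieces of evidence, multiply two truth values, apply a hedge such as ``very'', or contain a sigmoid. We ask for which sets of added connectives a theorem like that of \cite{GDGM} still holds, possibly with other generating connectives. We answer this for all connectives that are continuous and \emph{tame}, that is, definable in a fixed o-minimal structure. The structure can be chosen to include everything built from arithmetic, exponentials, logarithms and finitely many case distinctions.

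The answer, Theorem~\ref{th:main}, is that the characterization extends exactly to the piecewise linear expansions, where constants and weights are to be allowed at the level of literals. The positive half adapts the proof of \cite{GDGM} and weakens its hypothesis to concavity in each variable separately. The main work is the converse. From an arbitrary nonlinear connective we build concave formulas in $n$ variables that cannot be decomposed into tame convex constraints of dimension less than $n-1$. This is within $2$ of the trivial upper bound.

Section~\ref{sec:conv} makes precise what it means to decompose a constraint, and Section~\ref{sec:rel} reviews earlier work. The results are stated in Section~\ref{sec:main}. Section~\ref{sec:learn} draws their consequences for learning and Section~\ref{sec:end} concludes. The longer proofs are collected in the Appendix.

\section{Learning and Convexity}\label{sec:conv}

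In the learning schemes of \cite{GDGM}, quantifiers are grounded on a finite sample, so that every rule becomes a propositional formula. If $f:[0,1]^n\to[0,1]$ is its truth function, the learner is restricted to the set
\[
E_f=\{(x,\xi)\in[0,1]^n\times\R:\ 1-f(x)\le\xi\},
\]
where $\xi$ is a slack variable. Modeling systems for convex optimization handle such a set by introducing auxiliary variables and splitting it into small constraints of known types \cite{GBY}. We allow these types to range over a very large class.

Fix an o-minimal expansion of the real field, that is, one whose definable subsets of $\R$ are finite unions of points and intervals. The real field with exponentiation is an example. A set or function is called \emph{tame} if it is definable, with parameters, in this structure. We use three standard facts \cite{vdD,vdDM}.
\begin{itemize}
\item[(T1)] A bounded tame function of one variable has one-sided limits.
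\item[(T2)] From a tame family of nonempty sets one can choose elements by a tame function.
\item[(T3)] For each finite $p$, a tame function on an open set is $C^p$ on a dense open tame subset, which has finitely many connected components. In one variable only finitely many points are excluded.
\end{itemize}

\begin{definition}
The \emph{width} of a set $E\subseteq\R^k$ is the least $d\ge1$ such that
\[
E=\{v:\ \exists z\in\R^N\ \ A_j(v,z)\in K_j\ \mbox{ for } j=1,\dots,m\}
\]
for some finite $m,N$, affine maps $A_j:\R^{k+N}\to\R^d$ and tame convex sets $K_j\subseteq\R^d$. It is infinite if there is no such $d$. The width of a function $f:[0,1]^n\to[0,1]$ is that of $E_f$.
\end{definition}

Polyhedra have width $1$, and a tame concave function of $n$ variables has width at most $n+1$. Taking an affine preimage, or intersecting with a polyhedron, does not increase the width.

\section{Related Works}\label{sec:rel}

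The closest work is \cite{GDGM}. Later papers study the loss functions that arise from other t-norms and fuzzy operators \cite{loss1,loss2,vK}, and the convex \L ukasiewicz formulas have been used in the study of many-valued MaxSAT \cite{HMV}. Expansions of \L ukasiewicz logic by product or by real scalars are well established \cite{EGM,DL}. We are not aware of an earlier result that decides which expansions have a complete concave fragment.

In optimization, the standard grammar is \emph{disciplined convex programming} \cite{GBY}, whose composition rule we adopt. Lower bounds for descriptions with auxiliary variables rest on the factorization method of Yannakakis \cite{Yan} and of Gouveia, Parrilo and Thomas \cite{GPT}. Building on Fawzi \cite{Faw} and Averkov \cite{Ave}, Saunderson \cite{Sau} proved that sufficiently neighborly cones, such as the positive semidefinite cone of order $k+1$, have no lift to a finite product of $k$-dimensional cones. His theorem needs no tameness, and it already gives convex sets of large width. Our task is to find such sets \emph{inside a given logic}. Neighborliness is an exact pattern of contacts with supporting hyperplanes, and an arbitrary connective offers no evident way to produce one. We use instead an obstruction that survives perturbation.

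The obstruction sits at a single degenerate point. This agrees with Scheiderer's theorem that compact convex semialgebraic sets with Nash-smooth, strictly positively curved boundary are second-order cone representable \cite{Sch25}. Passing to leading terms at a point is also the idea behind his counterexamples to the Helton--Nie conjecture \cite{Sch18}. The connection between lifts of monomial curves and sparse nonnegative polynomials is due to Averkov and Scheiderer \cite{AS}. Finally, the simulation of a product by second differences of a nonlinear function is a familiar device for neural networks \cite{LTR}. Here it must be carried out with integer coefficients, without truth constants, and so that the result is exactly concave on the whole cube.

\section{Convex Fragments of Expanded \L ukasiewicz Logic}\label{sec:main}

We state everything for concave formulas, which are the ones giving convex constraints. Negation yields the dual statements for convex formulas.

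\subsection{Expansions of Propositional \L ukasiewicz Logic}

A \emph{connective} of arity $k\ge0$ is a function $[0,1]^k\to[0,1]$. For a set $\Sigma$ of connectives, the formulas of $\LS$ are built from variables and the constants $0,1$ by the members of $\Sigma$ and by
\[
\neg x=1-x,\qquad x\oplus y=\min\{1,x+y\},\qquad x\wedge y=\min\{x,y\}.
\]
A \emph{literal} is a variable or its negation. We attribute to a formula the properties of its truth function. A function is \emph{separately concave} if it is concave in each variable when the others are fixed. It is \emph{piecewise linear} if it is continuous and agrees at each point with one of finitely many affine functions.

\begin{theorem}[McNaughton \cite{McN}]\label{th:mcn}
For $\Sigma=\emptyset$, the truth functions are exactly the piecewise linear functions $[0,1]^n\to[0,1]$ whose pieces have integer coefficients.
\end{theorem}

The following definition describes the grammars under consideration. Their connectives need not belong to the logic, and all affine functions are granted for free. Both conventions strengthen the negative result.

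\begin{definition}\label{def:frag}
Let $\mathcal B$ be a set of tame concave connectives. The \emph{fragment} $\mathcal B^*$ is the smallest class of functions $[0,1]^n\to[0,1]$, $n\ge0$, that contains the affine ones and contains $h(f_1,\dots,f_k)$ whenever $h\in\mathcal B$ and each $i$ satisfies one of these conditions:
\begin{itemize}
\item $f_i$ is affine;
\item $f_i\in\mathcal B^*$ and $h$ is nondecreasing in its $i$-th argument;
\item $1-f_i\in\mathcal B^*$ and $h$ is nonincreasing in its $i$-th argument.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:frag}
If the members of $\mathcal B$ have arity at most $a$, then every function in $\mathcal B^*$ is concave and has width at most $a+1$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:pl}.
\end{proof}

\subsection{Piecewise Linear Connectives}

\begin{definition}
A \emph{weighted literal} is a function $ax$ or $a(1-x)$ with $a\in[0,1]$. The \emph{weighted concave fragment} consists of the functions obtained from weighted literals and constants in $[0,1]$ by $\wedge$ and $\oplus$.
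\end{definition}

\begin{proposition}\label{prop:pl}
Let all the members of $\Sigma$ be piecewise linear. For a truth function $f$ of $\LS$ the following are equivalent:
\begin{enumerate}
\item[(a)] $f$ is separately concave;
\item[(b)] $f$ is concave;
\item[(c)] $f$ belongs to the weighted concave fragment.
\end{enumerate}
If $\Sigma=\emptyset$, only the weights and constants $0,1$ are needed. If the variable-free formulas of $\LS$ take infinitely many values, the weighted literals and constants can be chosen among the truth functions of $\LS$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:pl}.
\end{proof}

For $\Sigma=\emptyset$, the equivalence of (b) and (c) is the result of \cite{GDGM}.

\subsection{Nonlinear Connectives}

The next theorem assumes nothing about $\Sigma$ beyond the behavior of one connective on one ball.

\begin{theorem}\label{th:lower}
Suppose that some $g\in\Sigma$ is $C^4$ and not affine on some open ball contained in its domain.
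\begin{enumerate}
\item[(a)] For every odd $n$, $\LS$ has a concave formula in $n+1$ variables of width at least $n+1$.
\item[(b)] If $\Sigma$ contains the product, then for every odd $n$, $\LS$ has a concave formula in $n$ variables of width exactly $n+1$.
\item[(c)] $\LS$ has a formula in three variables that is separately concave but not concave.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendices~\ref{app:obs}--\ref{app:log}.
\end{proof}

The proof has three steps. First we magnify a set of width $d$ near a point. In the limit, its constraints split a certain nonnegative function into nonnegative solutions of linear differential equations of order $d+1$, and this limits how flat the function can be. Next we construct a convex maximum of polynomials that violates the limit, and continues to do so when its coefficients are perturbed. Finally we realize such a perturbation by a formula.

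We can now state the main result. Let $w_\Sigma(n)$ be the supremum of the widths of the concave formulas of $\LS$ in $n\ge1$ variables.

\begin{theorem}\label{th:main}
For a set $\Sigma$ of continuous tame connectives, the following are equivalent:
\begin{enumerate}
\item every member of $\Sigma$ is piecewise linear;
\item a formula of $\LS$ is concave if and only if its truth function belongs to the weighted concave fragment;
\item for some set $\mathcal B$ of tame concave connectives of bounded arity, $\mathcal B^*$ contains all the concave truth functions of $\LS$;
\item $w_\Sigma$ is bounded;
\item every separately concave formula of $\LS$ is concave.
\end{enumerate}
If these conditions hold, then $w_\Sigma(n)=1$ for all $n$. Otherwise
\[
n-1\le w_\Sigma(n)\le n+1\qquad\mbox{for all } n,
\]
and $w_\Sigma(n)\ge n$ for even $n$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:pl}, 1) implies 2) and 5). It also gives $w_\Sigma=1$, since $E_f$ is a polyhedron for concave piecewise linear $f$. Condition 2) implies 3) with $\mathcal B=\{\wedge,\oplus\}$, and 3) implies 4) by Lemma~\ref{lem:frag}.

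Suppose that $g\in\Sigma$ is not piecewise linear. By (T3), $g$ is $C^4$ on a dense open set with finitely many components. If its Hessian vanished on this set, $g$ would be affine on each component and hence, by continuity, piecewise linear. So Theorem~\ref{th:lower} applies. It refutes 4) and 5) and gives $w_\Sigma(n)\ge n$ for even $n$. Adding a dummy variable gives the lower bound for odd $n$. The upper bound holds because all the truth functions are tame.
\end{proof}

\subsection{Notes on Expressiveness}

\begin{example}[Averages]
Let $\Sigma=\{(x+y)/2\}$. All affine pieces have dyadic coefficients, and dyadic weights and constants are obtained by averaging with $0$ and applying $\oplus$. By the proof of Proposition~\ref{prop:pl}, the concave formulas are, up to equivalence, exactly those built from literals, $0$ and $1$ by $\wedge$, $\oplus$ and the average.
\end{example}

\begin{example}[Strict t-norms]
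A strict t-norm $*$ is never piecewise linear. Otherwise each function $x\mapsto x*y$ would be linear near $0$, with a slope from a finite set. Two different values of $y$ would then give the same result for small $x>0$, against strictness. Hence adding any tame strict t-norm destroys all five properties of Theorem~\ref{th:main}. Theorem~\ref{th:lower} also covers the logic \L$\Pi$ of \cite{EGM}, although its product implication is discontinuous.
\end{example}

\begin{example}[Hedges]
Let $\Sigma=\{x^2\}$, the usual reading of ``very''. It is natural to add the concave connective $1-x^2$ to $\wedge$ and $\oplus$. The resulting fragment is sound but incomplete. It stays incomplete after the addition of any family of tame concave connectives of bounded arity, even an infinite one.
\end{example}

\section{Learning Schemes}\label{sec:learn}

\subsection{Kernel Machines and Collective Classification}

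In \cite{GDGM} these two tasks are quadratic programs because each set $E_f$ is a polyhedron. By Proposition~\ref{prop:pl}, they remain quadratic programs when the rules use arbitrary piecewise linear connectives, provided each grounded rule is concave in each ground atom separately.

\subsection{Conic Programs and Input Convex Networks}

Second-order cones split into three-dimensional ones, and exponential and power cones are three-dimensional. Any set described by these cones thus has width at most $3$ over the real exponential field. Likewise, an input convex network \cite{AXK} with tame convex nondecreasing scalar activations has an epigraph of width at most $2$, by the argument of Lemma~\ref{lem:frag}. Under the hypothesis of Theorem~\ref{th:lower}, some concave formula in four variables therefore has a constraint that neither formalism describes exactly, at any size. This concerns exact descriptions only, since a continuous concave function on the cube can be approximated uniformly by piecewise linear concave ones.

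\section{Conclusions}\label{sec:end}

Among the expansions of \L ukasiewicz logic by continuous tame connectives, the piecewise linear ones are exactly those whose concave formulas are generated by tame concave connectives of bounded arity. The worst-case width is either $1$ or within $1$ of the number of variables. We have not determined its exact value for every nonlinear expansion, and our lower bound uses the tameness of the constraints. We also leave open which piecewise linear expansions with finitely many truth constants have a complete grammar of bounded arity made of their own formulas alone.

\appendices

\section{The Piecewise Linear Case}\label{app:pl}

A \emph{term} is a function $P(f_1,\dots,f_m)$ on a cube, where the $f_i$ are truth functions of $\LS$ and $P:\R^m\to\R$ is piecewise linear with integer coefficients. Write $[h]=\min\{1,\max\{0,h\}\}$. By Theorem~\ref{th:mcn}, $[h]$ is a truth function for every term $h$. In particular, a term with values in $[0,1]$ is a truth function. Terms are bounded. They are closed under integer affine combinations, $\min$, $\max$, substitution of truth functions for variables, and the operations $g([h_1],\dots,[h_k])$ with $g\in\Sigma$.

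\begin{proof}[{\bf Proof of Lemma~\ref{lem:frag}}]
Affine functions have width $1$. Let $f=h(f_1,\dots,f_k)$ be as in Definition~\ref{def:frag} and $x\in[0,1]^n$. Then $(x,\xi)\in E_f$ if and only if there is $z$ such that $(z,\xi)\in E_h$ and, in the three cases respectively,
\[
z_i=f_i(x),\qquad (x,1-z_i)\in E_{f_i},\qquad (x,z_i)\in E_{1-f_i}.
\]
The bound follows by induction. A set of finite width is convex, so $f$ is concave.
\end{proof}

\begin{proof}[{\bf Proof of Proposition~\ref{prop:pl}}]
Clearly (c) implies (b) and (b) implies (a). Note that $f$ is piecewise linear.

Assume (a). As usual for piecewise-defined functions (see \cite{BLP}), we check concavity across the walls. The hyperplanes on which two distinct pieces agree cut the cube into cells on which $f$ is affine. Near an interior point lying on only one such hyperplane, we have $f=p+\kappa\max\{0,\nu\cdot x-b\}$ with $p$ affine and $\nu\ne0$. Concavity in a variable $x_j$ with $\nu_j\ne0$ gives $\kappa\le0$. A generic segment crosses the hyperplanes one at a time, so $f$ is concave along it. Continuity gives (b).

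Assume (b). We follow \cite{GDGM}, with real coefficients. The function $f$ is the minimum of the affine functions $p$ that agree with it on some open set. Each of them is nonnegative on the cube. If $a_j$ are its slopes, then
\[
p=c+\sum_j|a_j|\,l_j,
\]
where $c\ge0$ is the minimum of $p$ on the cube and $l_j$ is $x_j$ or $1-x_j$ according to the sign of $a_j$. Splitting $c$ and each $|a_j|$ into units and a fractional part writes $\min\{1,p\}$ as a strong disjunction of constants and weighted literals. This gives (c). For $\Sigma=\emptyset$ the fractional parts vanish.

Finally, suppose that the set $C$ of values of variable-free formulas is infinite. It is closed under truncated sums and differences, so it is dense in $[0,1]$. Choose $z\in C^n$ and $0<e\in C$ such that $f=p$ on $z+[0,e]^n$. With $\mathbf e_j$ the $j$-th unit vector,
\[
h(x)=f(z+\min\{x,e\}\mathbf e_j)-f(z)=a_j\min\{x,e\}
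\]
is a term in one variable. So are $a_jx=\sum_{0\le i\le 1/e}h([x-ie])$ and $c=f(z)-\sum_j|a_j|l_j(z)$. Subtracting integer parts shows that the weighted literals and constants used above are terms, hence truth functions.
\end{proof}

\section{An Obstruction to Small Width}\label{app:obs}

\begin{lemma}\label{lem:doubling}
For all integers $d,W\ge1$ there is $c=c(d,W)>0$ with the following property. Let $E$ have width at most $d$. Let $p(s)$, $0<s<s_0$, be a tame curve in $E$, and let $L_t$, $t>0$, be a tame family of affine functions that are nonnegative on $E$. Suppose that
\[
L_t(p(s))=t^W\Theta(s/t)
\]
for a polynomial $\Theta$ of degree at most $W$. Then
\begin{equation}\label{eq:doubling}
\int_{-h}^h\Theta(e^u)\,du\ \ge\ c\,h^{d+1}\int_{-1}^1\Theta(e^u)\,du\qquad(0<h\le1).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Factorization.} This step is the argument of \cite{Yan,GPT}. Write $E$ as a projection of $Z=\{v: A_jv\in K_j,\ j=1,\dots,m\}$ and regard $L_t$ as a function of $v$. Let $N_j$ be the kernel of the linear part of $A_j$, and put $Z_j=Z+N_j$. Then $Z=\bigcap_jZ_j$, and a relative interior point of $Z$ is a relative interior point of every $Z_j$. When convex sets have a common relative interior point, an affine function that is nonnegative on their intersection is a sum of affine functions that are nonnegative on the individual sets \cite[Corollary~16.4.1]{Roc}. Thus
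\[
L_t=\sum_jL_{j,t},\qquad L_{j,t}\ge0\ \mbox{ on } Z_j.
\]
Each $L_{j,t}$ is constant along $N_j$. So it lies in a space of dimension at most $d+1$ that does not depend on $t$.

By (T2) we can choose the $L_{j,t}$, and a point $v(s)\in Z$ above $p(s)$, tamely. The kernels $S_j(s,t)=L_{j,t}(v(s))$ are tame and nonnegative, their sum is $t^W\Theta(s/t)$, and their minors of order $d+2$ vanish.

\emph{Magnification.} For $s,t>0$ put
\[
\Theta_j(s,t)=\lim_{\lambda\to0^+}\lambda^{-W}S_j(\lambda s,\lambda t).
\]
The expression lies between $0$ and $t^W\Theta(s/t)$, so the limit exists by (T1). The kernel $\Theta_j$ is tame, nonnegative and homogeneous of degree $W$, and its minors of order $d+2$ vanish. Let $g_j(u)=\Theta_j(e^u,1)$, so that $\sum_jg_j(u)=\Theta(e^u)$. Since
\[
g_j(u-u')=e^{-Wu'}\Theta_j(e^u,e^{u'}),
\]
the translates of $g_j$ span a space $V$ of dimension at most $d+1$. Every member of $V$ is $O(1+e^{Wu})$ on $\R$ and is tame as a function of $s=e^u$.

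\emph{A differential equation.} We use the classical argument for translation invariant spaces \cite{AK}. By (T3), applied to a basis, there are only finitely many points near which some member of $V$ is not $C^1$. This set is translation invariant, hence empty. A finite-dimensional space of functions is closed under pointwise limits, so $d/du$ maps $V$ to itself. An eigenvalue $\alpha+i\beta$ with $\beta\ne0$ would put $e^{\alpha u}\cos\beta u$ in $V$. This function has infinitely many isolated zeros, which tameness forbids. A real eigenvalue $\alpha$ puts $e^{\alpha u}$ in $V$, so $0\le\alpha\le W$. Therefore $P(d/du)g_j=0$ for some $P$ in the compact set $\mathcal P$ of monic polynomials of degree $d+1$ with all roots in $[0,W]$.

Let $g$ solve $P(d/du)g=0$ with $P\in\mathcal P$, and let $J(g)$ be the Euclidean norm of $(g(0),\dots,g^{(d)}(0))$. By compactness and continuous dependence on the equation and the initial data,
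\[
c_1J(g)\le\int_{-1}^1|g|\le c_2J(g),
\]
where $c_1,c_2>0$ depend only on $d,W$. For $0<h\le1$, the function $g_h(u)=g(hu)$ also solves an equation from $\mathcal P$, and $J(g_h)\ge h^dJ(g)$. Hence
\[
\int_{-h}^h|g|=h\int_{-1}^1|g_h|\ge\frac{c_1}{c_2}\,h^{d+1}\int_{-1}^1|g|.
\]
Applying this to the nonnegative functions $g_j$ and summing gives (\ref{eq:doubling}).
\end{proof}

We now construct data that violate (\ref{eq:doubling}). Fix an odd $n$. For an integer $T\ge2$, to be chosen shortly, put
\[
w_0=0,\qquad w_1=1,\qquad w_j=(j-1)T\ \ (2\le j\le n),\qquad W=4\,n!\,T.
\]
Each of $w_1,\dots,w_n$ divides $W$ and is less than $W/4$. Let $\delta_\lambda x=(\lambda^{w_1}x_1,\dots,\lambda^{w_n}x_n)$. From now on a function $F$ is called \emph{homogeneous} if $F(\delta_\lambda x)=\lambda^WF(x)$ for $\lambda>0$. Put $\one=(1,\dots,1)$ and
\[
F_0(x)=\max_{1\le j\le n}x_j^{W/w_j},\qquad S=\{x\in[0,1]^n:\ \max_jx_j=1\}.
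\]
Every nonzero point of $\R^n_+$ is $\delta_\lambda x$ for a unique $\lambda>0$ and a unique $x\in S$. Define
\[
b_j=\prod_{0\le i\le n,\ i\ne j}\frac{W-w_i}{w_j-w_i},\qquad
\ell(x)=b_0+\sum_{j=1}^nb_jx_j,\qquad
\Theta_0(s)=s^W-\ell(\delta_s\one).
\]
The $b_j$ are Lagrange coefficients, so $\sum_{j=0}^nb_j=1$. Moreover, $\Theta_0(e^u)$ is the error at $W$ of the polynomial that interpolates $\alpha\mapsto e^{\alpha u}$ at $w_0,\dots,w_n$. Thus, for some $\zeta\in[0,W]$ depending on $u$,
\begin{equation}\label{eq:error}
\Theta_0(e^u)=\frac{u^{n+1}e^{\zeta u}}{(n+1)!}\prod_{j=0}^n(W-w_j).
\end{equation}
As $n$ is odd, this is positive for $u\ne0$.

The parity of $n$ also gives $b_0<0$. It gives $b_1\ge W$ too, because $b_1$ is $W$ times $n-1$ factors smaller than $-1$. For $j\ge2$ we have $|b_j|\le(W/(T-1))^n\le(8\,n!)^n$. If $x\ge0$ and $x_1=0$, then, using $x_j\le1+F_0(x)^{1/4}$,
\[
\ell(x)=1-b_1+\sum_{j\ge2}b_j(x_j-1)\le-W+C\bigl(1+F_0(x)^{1/4}\bigr),
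\]
with $C$ independent of $T$. Fix $T$ so large that the right side is always at most $F_0(x)/2$. Put
\[
\ell_t(x)=t^W\ell(\delta_{1/t}x)=b_0t^W+\sum_{j=1}^nb_jx_jt^{W-w_j},\qquad \Phi(x)=\sup_{t>0}\ell_t(x).
\]
Since $\ell_t(x)$ tends to $0$ as $t\to0$ and to $-\infty$ as $t\to\infty$, the function $\Phi$ is finite and nonnegative on $\R^n$. It is convex and homogeneous. From $\ell_t(\one)=1-t^W\Theta_0(1/t)$ and the choice of $T$ we get
\begin{equation}\label{eq:phi}
\Phi(\one)=1,\qquad \Phi(x)\le\tfrac12\quad\mbox{for } x\in S \mbox{ with } x_1=0.
\end{equation}

\begin{lemma}\label{lem:sandwich}
There is $\varepsilon\in(0,\frac12)$ with the following property. If $r>0$ and $F:[0,r]^n\to\R$ satisfies
\begin{equation}\label{eq:sandwich}
F\ge\Phi,\qquad F(\delta_s\one)\le(1+\varepsilon)s^W\ \mbox{ for all small } s>0,
\end{equation}
then the epigraph of $F$ has width at least $n+1$.
\end{lemma}
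\begin{proof}
By (\ref{eq:error}), $\int_{-h}^h\Theta_0(e^u)\,du=O(h^{n+2})$, while $\int_{-1}^1\Theta_0(e^u)\,du>0$. So for some $h$ the polynomial $\Theta_0$ violates (\ref{eq:doubling}) with $d=n$. Choose $\varepsilon$ so small that $\Theta(s)=\Theta_0(s)+\varepsilon s^W$ violates it too. The epigraph of $F$ contains $p(s)=(\delta_s\one,(1+\varepsilon)s^W)$ for small $s$. The functions $L_t(x,\xi)=\xi-\ell_t(x)$ are nonnegative on it, and $L_t(p(s))=t^W\Theta(s/t)$. Lemma~\ref{lem:doubling} excludes width at most $n$.
\end{proof}

\section{A Stable Convex Maximum of Polynomials}\label{app:poly}

We keep the notation of Appendix~\ref{app:obs}, including $\varepsilon$. For a polynomial $q$, let $I_q$ be the set of variables occurring in it.

\begin{lemma}\label{lem:max}
There is a finite set $\mathcal Q$ of homogeneous polynomials whose maximum $F$ satisfies:
\begin{enumerate}
\item[(a)] $F>\Phi$ on $S$, and $F(\one)<1+\varepsilon$;
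\item[(b)] if $q\in\mathcal Q$, $x\in S$ and $q(x)=F(x)$, then the Hessian of $q$ in the variables $I_q$ is positive definite at $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Smoothing.} For an integer $p\ge3$ put
\[
\Phi_p(x)=\Bigl(\int_0^\infty\max\{0,\ell_t(x)\}^p\,\frac{dt}{t}\Bigr)^{1/p}.
\]
Locally uniformly in $x$, the value $\ell_t(x)$ is negative for large $t$, and both $\ell_t(x)$ and its gradient are $O(t)$ as $t\to0$. Hence $\Phi_p$ is finite on $\R^n$, and $C^2$ where it is positive. It is homogeneous, and convex by Minkowski's inequality. As $p\to\infty$ it tends to $\Phi$ pointwise, hence uniformly on $S$ by convexity. The polynomial
\[
\rho(x)=x_1^W+\sum_{j\ge2}(x_j+x_1^{w_j})^{W/w_j}
\]
is homogeneous and positive on $S$. At a point $x\ge0$ with $x_1>0$, its Hessian dominates a positive combination of the matrices $\nabla v\,\nabla v^{\mathsf T}$, for $v=x_1$ and $v=x_j+x_1^{w_j}$. These gradients span $\R^n$, so the Hessian is positive definite there.

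Choose $\eta>0$ with $\eta\rho<\varepsilon/2$ on $S$, and then $p$ so large that $\Psi=\Phi_p+\eta\rho$ satisfies
\[
\Phi<\Psi<\Phi+\varepsilon\quad\mbox{on } S.
\]
On the compact set $X=\{x\in S:\Psi(x)\ge1\}$ we have $\Phi_p>0$ and, by (\ref{eq:phi}), $x_1>0$. So $\Psi$ is $C^2$ near $X$, with positive definite Hessian on $X$.

\emph{Polynomial minorants.} For $x_1>0$ write $z=z(x)=(x_j/x_1^{w_j})_{j\ge2}$ and $\psi(z)=\Psi(1,z)$, so that $\Psi(x)=x_1^W\psi(z)$. For $a\in X$, let $P_a$ be the second-order Taylor polynomial of $\psi$ at $z(a)$, and put
\[
q_a(x)=x_1^W\bigl(P_a(z)-\theta|z-z(a)|^2-C|z-z(a)|^4\bigr).
\]
Since $4w_j<W$, this is a homogeneous polynomial divisible by $x_1$. Its coefficients are continuous in $a$. Its Hessian at $a$ does not depend on $C$, and for $\theta=0$ it equals that of $\Psi$. Fix $\theta>0$ so small that it is positive definite for every $a\in X$.

By Taylor's theorem, $P_a(z)-\theta|z-z(a)|^2<\psi(z)$ on a punctured ball around $z(a)$ whose radius does not depend on $a$. For the remaining $z\ge0$ we have $\psi(z)\ge0$ and $P_a(z)=O(|z-z(a)|^2)$, uniformly in $a$. Also $q_a=0<\Psi$ on $S\cap\{x_1=0\}$, and $z(x)$ is injective on $S\cap\{x_1>0\}$. So we can fix $C>0$ such that, for all $a\in X$,
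\[
q_a\le\Psi\ \mbox{ on } S,\quad\mbox{with equality exactly at } a.
\]

\emph{A finite subfamily.} The pairs $(a,x)\in X\times S$ for which the Hessian of $q_a$ at $x$ is not positive definite form a compact set on which $x\ne a$. Hence $\Psi(x)-q_a(x)\ge\Delta$ on this set, for some $\Delta>0$. We also take $\Delta<\min_S(\Psi-\Phi)$. By compactness, finitely many of the $q_a$ have maximum greater than $\Psi-\Delta$ on $X$. Let $\mathcal Q$ consist of these and of the powers $x_j^{W/w_j}$, $1\le j\le n$.

On $S\setminus X$ we have $F\ge1>\Psi$. Thus $F>\Psi-\Delta>\Phi$ on all of $S$, and $F(\one)\le\max\{1,\Psi(\one)\}<1+\varepsilon$. This proves (a). If $q_a(x)=F(x)$, then $\Psi(x)-q_a(x)<\Delta$, so the Hessian of $q_a$ at $x$ is positive definite. If $x_j^{W/w_j}=F(x)$, then $x_j=1$ and the second derivative in $x_j$ is positive. This proves (b).
\end{proof}

Write each $q\in\mathcal Q$ as $\sum_\beta c_{q\beta}x^\beta$, summing over the monomials that occur in it. All of them have ordinary degree greater than $4$. We now let the coefficients vary, and allow them to depend on a further variable $y$.

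\begin{lemma}\label{lem:stable}
There is $\tau>0$ with the following property. Let $y_0\in\R$, and let $u_{q\beta}$ be $C^2$ functions near $(0,y_0)$ that depend only on $y$ and the variables $I_q$, with $|u_{q\beta}(0,y_0)-c_{q\beta}|<\tau$. Put
\[
\tilde q(x,y)=\sum_\beta u_{q\beta}(x,y)x^\beta,\qquad \tilde F=\max_{q\in\mathcal Q}\tilde q.
\]
Then for every $\nu>0$ there is $r>0$ such that $\tilde F+\nu(y-y_0)^2$ is convex on $[0,r]^n\times[y_0-r,y_0+r]$ and $\tilde F(\cdot,y_0)$ satisfies (\ref{eq:sandwich}) on $[0,r]^n$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:max} and compactness, there is $\sigma>0$ with three properties: $F\ge\Phi+\sigma$ on $S$; $F(\one)\le1+\varepsilon-\sigma$; and the Hessian of $q$ in $I_q$ has least eigenvalue at least $2\sigma$ at every $x\in S$ with $q(x)\ge F(x)-2\sigma$. Consider
\[
q^\lambda(x,y)=\lambda^{-W}\tilde q(\delta_\lambda x,y)=\sum_\beta u_{q\beta}(\delta_\lambda x,y)x^\beta.
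\]
As $(\lambda,y)\to(0,y_0)$, the function $q^\lambda(\cdot,y)$ tends to $\sum_\beta u_{q\beta}(0,y_0)x^\beta$ in $C^2([0,1]^n)$, and all its second derivatives in $(x,y)$ stay bounded. So we can choose $\tau$, depending only on $\mathcal Q$ and $\sigma$, such that the values and the $x$-Hessians of $q^\lambda$ and $q$ differ by less than $\sigma$ on $S$ whenever $(\lambda,y)$ is close enough to $(0,y_0)$. The first two properties of $\sigma$ then give (\ref{eq:sandwich}).

For such $(\lambda,y)$, suppose that $\tilde q$ attains the maximum $\tilde F$ at $(\delta_\lambda x,y)$, where $x\in S$. Then $q(x)\ge F(x)-2\sigma$, so the Hessian of $q^\lambda$ in $I_q$ has least eigenvalue at least $\sigma$ at $(x,y)$. The other second derivatives are bounded. By the Schur complement criterion,
\[
q^\lambda+\nu\lambda^{-W}(y-y_0)^2
\]
has a positive definite Hessian in $I_q\cup\{y\}$ at this point, for all $\lambda$ below a threshold independent of $x$ and $y$. Undoing the scaling, $\tilde q+\nu(y-y_0)^2$ is convex near $(\delta_\lambda x,y)$.

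Thus, near each interior point of a small box, $\tilde F+\nu(y-y_0)^2$ is a maximum of convex functions. It is therefore convex in the interior of the box and, by continuity, on the box.
\end{proof}

\section{From Polynomials to Formulas}\label{app:log}

Throughout this appendix $\Sigma$ satisfies the hypothesis of Theorem~\ref{th:lower}. The logic may have no truth constants besides $0$ and $1$. The variable $y$ is used to reach the ball on which $g$ is smooth.

\begin{lemma}\label{lem:prod}
There are an integer $M\ge2$, a number $\kappa>0$ and a closed interval $J\subset(0,1)$, with $y_0=1/M$ in its interior, such that:
\begin{enumerate}
\item[(a)] For every nonconstant monomial $x^\beta$ there is a term $\pi_\beta$ that equals $u_\beta(x,y)x^\beta$ near $(0,y_0)$. Here $u_\beta$ is a $C^2$ function of $y$ and the variables of $x^\beta$, and $u_\beta(0,y_0)=\kappa^{|\beta|-1}$.
\item[(b)] Let $\mathcal A$ be the closure in $C^2(J)$ of the terms in $y$ that are $C^2$ on $J$. Then $\mathcal A$ is an additive group containing all real constants and a function $B_0$ with $B_0(y_0)=1$, $B_0'(y_0)=M/2$ and $B_0''(y_0)=-4$.
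\end{enumerate}
\end{lemma}
\begin{proof}
The Hessian of $g$ is nonzero at some rational point $a$ of the ball. The nonzero polynomial $b\mapsto(a-b)^{\mathsf T}\nabla^2g(a)(a-b)$ is nonzero at some integer vector $b$. Let $N_0$ be a common denominator of the coordinates of $a$, and put
\[
t_0=1/N_0,\qquad \gamma(t)=\pm g\bigl([\,b+N_0t(a-b)\,]\bigr),
\]
with truncation in each coordinate and the sign chosen so that $\kappa=\gamma''(t_0)>0$. If $h$ is a term, so is $\gamma\circ h$. Choose $K$ and $r_0\in(0,1)$ such that $Kr_0<1$ and $\gamma$ is $C^4$, with $0<\gamma''\le K$, near $[t_0-3r_0,t_0+3r_0]$. Define
\[
\mu_t(v,v')=\gamma(t+v+v')-\gamma(t+v)-\gamma(t+v')+\gamma(t).
\]
This operation maps terms $t,v,v'$ to a term. For $|t-t_0|,|v|,|v'|\le r_0$ we have
\[
\mu_t(v,v')=vv'\,u(t,v,v'),\qquad u(t,v,v')=\int_0^1\!\!\int_0^1\gamma''(t+sv+s'v')\,ds\,ds',
\]
where $u$ is $C^2$ and $0<u\le K$.

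Take a multiple $N$ of $N_0$ with $1/N<r_0$, and a multiple $M$ of $N$ with $M>NK$. Choose $J$ around $y_0=1/M$ so that on $J$
\[
|My-1|<r_0,\qquad 0<y<r_0,\qquad NKy<1.
\]
The term $t(y)=(M/N_0)y$ satisfies $t(y_0)=t_0$ and $|t(y)-t_0|<r_0$ on $J$.

For (a), represent a variable by itself, and represent $x_jx^\beta$ by $\mu_{t(y)}(x_j,\pi_\beta)$. The claim follows by induction on the degree.

For (b), note that $\mathcal A$ is a closed additive group. It contains $\mu_t(v,v')$ whenever $t,v,v'\in\mathcal A$ and $|t-t_0|,|v|,|v'|<r_0$ on $J$. Define terms
\[
h_0=(M/N)y,\qquad e_i=Nh_i-1,\qquad h_{i+1}=h_i-\mu_{t(y)}(y,e_i).
\]
Then $e_{i+1}=e_i\,m(y,e_i)$, where $m(y,e)=1-Ny\,u(t(y),y,e)$. On $J\times[-r_0,r_0]$ the function $m$ is $C^2$ and $0<m\le\vartheta$ for some $\vartheta<1$. Hence $e_i\to0$ uniformly on $J$. Differentiation gives
\begin{align*}
|e_{i+1}'|&\le(\vartheta+O(|e_i|))\,|e_i'|+O(|e_i|),\\
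|e_{i+1}''|&\le(\vartheta+O(|e_i|))\,|e_i''|+O(|e_i|+|e_i'|+|e_i'|^2),
\end{align*}
so $e_i\to0$ in $C^2(J)$. Thus the constant $1/N$ belongs to $\mathcal A$, and so does its multiple $t_0$.

The constants $c_0=1/N$, $c_{i+1}=\mu_{t_0}(c_0,c_i)$ lie in $\mathcal A$ and satisfy $0<c_{i+1}\le Kr_0c_i$. They tend to $0$, so $\mathcal A$ contains every real constant. For $\alpha\in\R$ and $v\in\mathcal A$ with $|v|<r_0$, it therefore contains
\[
\lim_{i\to\infty}i\,\mu_{t_0}(\alpha/i,v)=\alpha\,v\,u(t_0,0,v),
\]
the limit being taken in $C^2(J)$. The choices $v=e_0$ and $v=\mu_{t_0}(e_0,e_0)$ give all real multiples of two functions that vanish at $y_0$ to order exactly $1$ and exactly $2$. Adding constants, we can prescribe the value and the first two derivatives at $y_0$.
\end{proof}

The next lemma extends a local construction to the whole cube. We write $o=(0,y_0)$ and $|x|_1=\sum_jx_j$. The number $k$ of variables $x_j$ is arbitrary.

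\begin{lemma}\label{lem:glue}
Let $G(x,y)$ be a term on $[0,1]^{k+1}$. Suppose that, near $o$, $G$ is continuous, $G=O(|x|_1^2)$, and $G+(y-y_0)^2$ is convex. Then there are a concave truth function $f(x,y)$ of $\LS$ and a real number $b$ such that
\begin{equation}\label{eq:germ}
f(x,y_0)=b+|x|_1-G(x,y_0)\qquad\mbox{for all small } x\ge0.
\end{equation}
The same holds with ``separately convex'' and ``separately concave'' in place of ``convex'' and ``concave''.
\end{lemma}
\begin{proof}
Put $f_0=\min\{1,My+|x|_1\}$ and $H_0=B_0(y)+|x|_1-G$. With $v=My-1$ we have
\[
H_0-f_0=\tfrac12\Bigl(|x|_1+\bigl|v+|x|_1\bigr|\Bigr)+O(v^2+|x|_1^2).
\]
The bracket is at least $\max\{|x|_1,|v|\}$. So the difference vanishes at $o$ and is positive at all other nearby points of the cube. Choose a box $U=[0,r]^k\times[y_0-r,y_0+r]$, with $r$ rational, so small that on a neighborhood of $U$ in the cube the hypotheses on $G$ hold, $y\in J$, $B_0''<-3$, $H_0>0$, and $H_0>f_0$ except at $o$. Let $\partial U$ be the boundary of $U$ relative to the cube. It is compact and does not contain $o$.

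Take a small $\eta>0$, and then a term $B(y)$ close to $B_0-\eta$ in $C^2(J)$. The term $H=B+|x|_1-G$ then satisfies
\[
H(o)<f_0(o),\qquad H>f_0\ \mbox{ near }\partial U,\qquad H>0\ \mbox{ and }\ B''<-2\ \mbox{ on } U.
\]
It is concave on $U$, because
\[
H=\bigl(B+(y-y_0)^2\bigr)+|x|_1-\bigl(G+(y-y_0)^2\bigr).
\]
Let $f=\min\{f_0,H\}$ on $U$ and $f=f_0$ elsewhere. Since $f=f_0$ near $\partial U$, the function $f$ is locally concave, hence concave. It takes values in $[0,1]$ and equals $H$ near $o$, which gives (\ref{eq:germ}).

It remains to see that $f$ is a term. Let $D$ be a positive multiple of
\[
\max\{0,\ x_1-r,\ \dots,\ x_k-r,\ |y-y_0|-r\}
\]
with integer coefficients. It vanishes exactly on $U$. As $H$ is bounded and exceeds $f_0$ near $\partial U$, we have $f=\min\{f_0,H+iD\}$ for a large integer $i$. The argument for separate concavity is identical.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{th:lower}}]
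(a) Fix an odd $n$, and take $\mathcal Q$ and $\tau$ from Appendix~\ref{app:poly}. For a large $\Lambda$, let $m_{q\beta}$ be an integer nearest to $\Lambda c_{q\beta}/\kappa^{|\beta|-1}$. The functions $u_{q\beta}=m_{q\beta}u_\beta/\Lambda$ then satisfy the hypothesis of Lemma~\ref{lem:stable}. The term
\[
G=\max_{q\in\mathcal Q}\sum_\beta m_{q\beta}\pi_\beta
\]
equals $\Lambda\tilde F$ near $o$, where it is continuous and $O(|x|_1^2)$. By Lemma~\ref{lem:stable} with $\nu=1/\Lambda$, the function $G+(y-y_0)^2$ is convex near $o$. Let $f$ be the concave truth function given by Lemma~\ref{lem:glue}. For small $r$ and $x\in[0,r]^n$,
\[
\tilde F(x,y_0)\le\xi\quad\Longleftrightarrow\quad\bigl(x,\ y_0,\ 1-b-|x|_1+\Lambda\xi\bigr)\in E_f.
\]
So the width of $f$ is at least that of the epigraph of $\tilde F(\cdot,y_0)$ on $[0,r]^n$. By Lemmas~\ref{lem:stable} and~\ref{lem:sandwich}, this is at least $n+1$.

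(b) With the product, monomials are truth functions. In Lemma~\ref{lem:stable} take for $u_{q\beta}$ rational constants, with common denominator $\Lambda$. Then $\tilde F$ does not depend on $y$, it is convex and satisfies (\ref{eq:sandwich}) on some $[0,r]^n$, and $G=\Lambda\tilde F$ is a term. Choose $L$ with $G\le L|x|_1$ on $[0,1]^n$ and an integer $L'\ge L+2/r$. The term
\[
f=\min\{1,\ L'|x|_1-G\}
\]
is nonnegative, concave on $[0,r]^n$, and equal to $1$ where $|x|_1\ge r/2$. So it is a concave truth function. It equals $L'|x|_1-G$ near $0$, and as in (a) its width is at least $n+1$. Since $f$ is semialgebraic, its width is exactly $n+1$.

(c) Let $G=\pi_{(2,0)}+3\pi_{(1,1)}+\pi_{(0,2)}$. This term is $C^2$ and $O(|x|_1^2)$ near $o$. At $o$ we have $\partial_y^2G=0$, and the Hessian in $x$ is
\[
\kappa\begin{pmatrix}2&3\\3&2\end{pmatrix}.
\]
Hence $G+(y-y_0)^2$ is separately convex near $o$, while $G(\cdot,y_0)$ is convex on no square $[0,r]^2$. Lemma~\ref{lem:glue} gives a separately concave truth function, which by (\ref{eq:germ}) is not concave.
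\end{proof}

\end{document}
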